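\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Reals}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ltot}{\ell^{\mathrm{tot}}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Quasi-Deterministic Burstiness Bound for
Independent, Homogeneous Periodic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Periodic flows in a time-sensitive network are rarely synchronized, so their
aggregate is usually far less bursty than in the worst case. For $n\geq 2$
flows with a common period, a common packet size and independent, uniform
phases, Tabatabaee, Bouillard and Le~Boudec gave a closed-form bound on the
tail probability of the aggregate burstiness. Their proof relies on the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's constant, which
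contains most of the difficulty. We give a short, self-contained proof of the
same bound, with the same constants. A comparison of volumes and one
application of Jensen's inequality show that a whole family of nested time
windows obeys the Chernoff bound of a single window. The proof needs no
martingale, no minimax or saddle-point argument, and no formula for the
distribution of order statistics. It also proves the one-sided DKW inequality
with Massart's constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sensors in an industrial network typically report at fixed intervals, and many
of these periodic flows share a link. Network calculus~\cite{nc} turns a bound
on the burstiness of their aggregate into delay and buffer guarantees. In the
worst case, all $n$ flows send simultaneously and the burstiness is $n$
packets.

Tabatabaee, Bouillard and Le~Boudec~\cite{tbl} showed that much less is needed
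when the flows have the same period and packet size, and their phases are
independent and uniform. For any fixed violation probability, a burst of
$O(\sqrt{n\log n})$ packets is then valid at all times; they call such a bound
\emph{quasi-deterministic}. Their main theorem~\cite[Theorem~1]{tbl} is
obtained by reduction to the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with
Massart's constant~\cite{dkw,massart}. The reduction is elementary, and the
difficulty lies in the cited inequality. Our aim is a proof that stays short
when this part is included.

This paper makes two contributions.
\begin{enumerate}
\item We prove the main theorem of~\cite{tbl} at full strength and from first
principles (Theorem~\ref{thm:main}). The DKW inequality is proved along the way
(Proposition~\ref{prop:key}). The main idea is to replace the random number of
packets in the longest overloaded window by its \emph{harmonic mean}. Jensen's
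inequality allows this, and it leaves only one window to consider.
\item The proof extends to flows with a common period and different packet
sizes (Theorem~\ref{thm:sizes}), provided that the burst is at least the
largest packet size and that the deviation appearing in the exponent is
positive. We show that neither condition can simply be dropped.
\end{enumerate}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related}
describes earlier proofs and what we borrow from them. The whole proof of the
main theorem is in Section~\ref{sec:homog}. Section~\ref{sec:hetero} treats
different packet sizes.

\section{Assumptions and Problem Statement}\label{sec:model}

Throughout, $\Nats_n=\{1,\ldots,n\}$ and $\vol$ is the Lebesgue measure.

\paragraph{Assumptions}
There are $n\geq 2$ flows with a common period $\tau>0$. Flow $f\in\Nats_n$
emits a packet of size $\ell_f>0$ at each of the times
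$\phi_f,\phi_f+\tau,\phi_f+2\tau,\ldots$ The phases $\phi_1,\ldots,\phi_n$ are
independent and identically distributed (iid), uniformly on $[0,\tau)$. We
write $\ltot=\ell_1+\cdots+\ell_n$.

\paragraph{Problem Statement}
Let $A[s,t)$ be the total size of the packets emitted in the window $[s,t)$.
The aggregate burstiness is
\begin{equation}\label{eq:B}
B=\sup_{0\leq s\leq t}\Big\{A[s,t)-\frac{\ltot}{\tau}(t-s)\Big\}.
\end{equation}
We call the quantity in braces the \emph{excess} of the window. A window of
length $\tau$ holds exactly one packet of each flow, so removing whole periods
from a window does not change its excess. It is therefore enough to consider
\emph{windows shorter than $\tau$}, in which all packets belong to distinct
flows. In particular $B\leq\ltot$. As in~\cite{tbl}, the problem is to bound
$\P(B>b)$ for $0\leq b<\ltot$.

\section{Background and Related Works}\label{sec:related}

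Queues fed by periodic flows with random phases are classical. Roberts and
Virtamo~\cite{rv} computed the queue-length distribution for a common period,
and Hajek~\cite{hajek} studied the typical and the maximum workload through
empirical processes.

Let $F_N$ be the empirical distribution function of $N$ iid uniform random
variables on $[0,1]$. The one-sided DKW inequality used in~\cite{tbl} is
\begin{equation}\label{eq:dkw}
\P\Big(\sup_{x\in[0,1]}\big(F_N(x)-x\big)>\varepsilon\Big)
\leq e^{-2N\varepsilon^2}.
\end{equation}
Dvoretzky, Kiefer and Wolfowitz~\cite{dkw} proved it up to an unspecified
factor. Massart~\cite{massart} removed this factor, by long and delicate
estimates, when the right-hand side is at most $1/2$. Reeve~\cite{reeve} found
a much shorter proof, which is valid for every $\varepsilon>0$ and also gives
local bounds. More recently, Le~Boudec~\cite{leb} gave an elementary proof,
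described in its abstract as simpler and less technical. We had access to only
part of that abstract and not to the text. We therefore cannot compare our
proof with it step by step, or exclude an overlap.

Among the proofs that we know, Reeve's is the closest to ours. He shows that,
for every $\theta\geq0$,
\begin{equation}\label{eq:reeve}
(1+\theta)^{-N}\,(1+\theta/x)^{NF_N(x)}
\end{equation}
is a reverse martingale in $x$, and applies Doob's maximal inequality. One
value of $\theta$ must then work for all $x$. However, the worst $x$ depends on
$\theta$, and the best $\theta$ depends on $x$. The technical part of his proof
resolves this by constructing a saddle point~\cite[Lemma~3]{reeve}, using a
concavity computation, an implicit function lemma and a fixed-point argument.
An estimate of the Kullback--Leibler divergence concludes.

We use the same weights~\eqref{eq:reeve}, but obtain them as ratios of volumes,
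after splitting the event of interest according to the last crossing of a line.
This splitting is standard; it underlies, for instance, the Bene\v{s}
method~\cite{nrsv}. We then observe that, for \emph{every} $\theta$, the weight
is a convex function of the reciprocal of the crossing index. Jensen's
inequality thus gives a single crossing point that does not depend on $\theta$.
We can choose $\theta$ afterwards, and no saddle point is needed. To our
knowledge, this step is new. The final estimate is Hoeffding's
lemma~\cite{hoeffding}, whose one-line proof we recall. The passage from
Proposition~\ref{prop:key} to Theorem~\ref{thm:main} is a condensed form of the
reduction in~\cite{tbl}.

\section{Homogeneous Case}\label{sec:homog}

This section deals with the following model.
\begin{itemize}
\item[\textbf{(H)}] The assumptions of Section~\ref{sec:model} hold, and
$\ell_f=\ell$ for all $f\in\Nats_n$.
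\end{itemize}
We begin with a statement about uniform points. It will be applied to the
phases of $N=n-1$ flows, measured from a packet of the remaining flow.

\begin{proposition}\label{prop:key}
Let $N\geq1$ and $\varepsilon>0$, and set $a_k=k/N-\varepsilon$ for every real
$k$. Let $U_1,\ldots,U_N$ be iid uniform on $[0,1]$. Let $E$ be the event that,
for some $k\in\Nats_N$, at least $k$ of the $U_i$ are $\leq a_k$. Then
$\P(E)\leq e^{-2N\varepsilon^2}$.
\end{proposition}

\begin{proof}
We may assume that $\P(E)>0$.

\smallskip
\textbf{Step 1: Enlarge the cube.} For $k\in\Nats_N$, let $S_k$ be the set of
vectors in $\Reals^N$ for which $k$ is the largest index in $\Nats_N$ such that
at least $k$ coordinates are $\leq a_k$. These sets are disjoint. With
$p_k=\vol(S_k\cap[0,1]^N)$, we have $\P(E)=\sum_k p_k$. Since $p_k=0$ when
$a_k\leq0$, we restrict all sums to the indices with $a_k>0$.

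A vector of $S_k$ has \emph{exactly} $k$ coordinates $\leq a_k$, for otherwise
the index $k+1$ would also qualify. Hence $S_k$ is described by two conditions:
exactly $k$ coordinates are $\leq a_k$; and for each $j\in\{k+1,\ldots,N\}$,
fewer than $j-k$ coordinates lie in $(a_k,a_j]$. The second condition does not
involve the positions of the $k$ low coordinates. Inside the cube
$[-\theta,1]^N$, where $\theta\geq0$, these coordinates therefore range freely
over $[-\theta,a_k]$, and
\[
\vol\big(S_k\cap[-\theta,1]^N\big)=c_k\,(a_k+\theta)^k .
\]
Here $c_k$ accounts for the choice of the low coordinates and for the positions
of the others in $(a_k,1]$, so it does not depend on $\theta$. Taking
$\theta=0$ gives $c_k=p_k/a_k^k$. As the sets $S_k$ are disjoint,
\begin{equation}\label{eq:volume}
\sum_k p_k\Big(1+\frac{\theta}{a_k}\Big)^{k}\leq(1+\theta)^N
\qquad\text{for all }\theta\geq0.
\end{equation}

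\textbf{Step 2: Replace $k$ by its harmonic mean.} For real $k>N\varepsilon$,
\[
\Big(1+\frac{\theta}{a_k}\Big)^{k}
=\exp\int_0^\theta\frac{k\,dx}{a_k+x}
=\exp\int_0^\theta\frac{dx}{\frac1N+(x-\varepsilon)\frac1k}.
\]
This is a convex function of $1/k$: the integrand is the reciprocal of a
positive affine function of $1/k$, and integrating and exponentiating preserve
convexity. Define $\kappa\in(N\varepsilon,N]$ by
\[
\frac1\kappa=\sum_k\frac{p_k}{\P(E)}\cdot\frac1k,
\]
and let $a=a_\kappa\in(0,1)$. Neither $\kappa$ nor $a$ depends on $\theta$.
Jensen's inequality with the weights $p_k/\P(E)$ turns~\eqref{eq:volume} into
\begin{equation}\label{eq:jensen}
\P(E)\Big(1+\frac{\theta}{a}\Big)^{\kappa}\leq(1+\theta)^N
\qquad\text{for all }\theta\geq0.
\end{equation}

\textbf{Step 3: Choose $\theta$.} For $\lambda\geq0$, the choice
$\theta=a(e^\lambda-1)$ in~\eqref{eq:jensen} gives
\begin{equation}\label{eq:chernoff}
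\P(E)\leq e^{-\lambda\kappa}\,(1-a+ae^\lambda)^N .
\end{equation}
The function $h(\lambda)=\log(1-a+ae^\lambda)$ satisfies $h(0)=0$, $h'(0)=a$
and $h''=h'(1-h')\leq1/4$, so $h(\lambda)\leq a\lambda+\lambda^2/8$. Since
$\kappa=N(a+\varepsilon)$, we obtain
$\P(E)\leq\exp(-N\varepsilon\lambda+N\lambda^2/8)$. Take
$\lambda=4\varepsilon$. \qed
\end{proof}

The main theorem of~\cite{tbl} follows by letting each flow in turn open the
window.

\begin{theorem}[Homogeneous case]\label{thm:main}
Under model \textup{\textbf{(H)}}, for all $n\geq2$ and $0\leq b<n\ell$,
\begin{equation}\label{eq:main}
\P(B>b)\leq n\exp\bigg(-2(n-1)
\Big(\frac{\lfloor b/\ell\rfloor}{n-1}-\frac1n\Big)^2\bigg).
\end{equation}
\end{theorem}

\begin{proof}
Choose units such that $\tau=\ell=1$. Let $N=n-1$, $m=\lfloor b\rfloor$ and
$\varepsilon=m/N-1/n$. If $m=0$, the right-hand side of~\eqref{eq:main} is at
least $2e^{-1/2}>1$. So assume that $m\geq1$, in which case $\varepsilon>0$.

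The \emph{offsets} from flow $f$ are the $N$ numbers $(\phi_g-\phi_f)\bmod1$,
$g\neq f$. They are iid uniform on $[0,1)$ given $\phi_f$, and hence also
unconditionally. Let $E_f$ be the event $E$ of Proposition~\ref{prop:key} for
these offsets.

Suppose that $B>b$. Then some window $[s,t)$ shorter than $1$ has excess larger
than $m$. Let $k+1$ be its number of packets. They belong to distinct flows,
and $k+1-n(t-s)>m$. Thus $m\leq k\leq N$ and
\[
t-s<\frac{k+1-m}{n}\leq\frac{k-m}{N}+\frac1n=a_k .
\]
Let $f$ be the flow of an earliest packet of the window. The other $k$ packets
give $k$ offsets from $f$ that are at most $t-s$, so $E_f$ occurs. Therefore
$\P(B>b)\leq\sum_{f=1}^n\P(E_f)\leq ne^{-2N\varepsilon^2}$, which
is~\eqref{eq:main}. \qed
\end{proof}

Solving for $b$ recovers the burst given in~\cite[Corollary~1]{tbl}.

\begin{corollary}[Quasi-deterministic burst]\label{cor:burst}
Under model \textup{\textbf{(H)}}, let $0<\delta<1$ and
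\[
b=\ell\,\bigg\lceil 1-\frac1n+\sqrt{\frac{(n-1)\log(n/\delta)}{2}}\,\bigg\rceil .
\]
Then $\P(B>b)\leq\delta$.
\end{corollary}

\begin{proof}
If $b\geq n\ell$, the probability is zero. Otherwise, apply
Theorem~\ref{thm:main} and note that
$\frac{b/\ell}{n-1}-\frac1n\geq\sqrt{\frac{\log(n/\delta)}{2(n-1)}}$. \qed
\end{proof}

\noindent\textbf{Remarks.} 1. The right-hand side of~\eqref{eq:chernoff} is the
Chernoff bound on the probability that the one window $[0,a]$ holds at least
$\kappa$ of the $N$ points. This explains why the union over $k$ in the
definition of $E$ costs no factor. The value of $\kappa$ never has to be
computed, because it cancels in Step~3.

\smallskip
\noindent 2. Proposition~\ref{prop:key} proves~\eqref{eq:dkw} for every
$\varepsilon>0$. Indeed, if $F_N(x)-x>\varepsilon$ for some $x\in[0,1]$, then
$k=NF_N(x)$ lies in $\Nats_N$ and satisfies $x<a_k$, so $E$ occurs.

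\section{Heterogeneous Case}\label{sec:hetero}

For flows that form several homogeneous groups, the convolution bound
of~\cite[Theorem~3]{tbl} takes one tail bound per group as input, and
Theorem~\ref{thm:main} supplies the same inputs as before. The other
heterogeneous model of~\cite{tbl} can be handled directly.
\begin{itemize}
\item[\textbf{(P)}] The assumptions of Section~\ref{sec:model} hold, and
$\ell_1\geq\ell_2\geq\cdots\geq\ell_n$.
\end{itemize}
We write $L_j=\ell_1+\cdots+\ell_j$.

\begin{theorem}[Common period, different packet sizes]\label{thm:sizes}
Under model \textup{\textbf{(P)}}, let $\ell_1\leq b<\ltot$ and
\[
\varepsilon=\min\Big\{\frac{k}{n-1}-\frac{L_{k+1}-b}{\ltot}\;:\;
k\in\Nats_{n-1},\ L_{k+1}>b\Big\}.
\]
If $\varepsilon>0$, then $\P(B>b)\leq ne^{-2(n-1)\varepsilon^2}$.
\end{theorem}

\begin{proof}
Take $\tau=1$ and $N=n-1$. Define $a_k$ and $E_f$ as in
Section~\ref{sec:homog}, with the present $\varepsilon$. If $B>b$, some window
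$[s,t)$ shorter than $1$ has excess larger than $b$. Let $k+1$ be its number of
packets. They belong to distinct flows, so $k\leq N$ and their total size is at
most $L_{k+1}$. Hence $L_{k+1}-\ltot(t-s)>b\geq\ell_1$. This forces $k\geq1$
and $L_{k+1}>b$, so the definition of $\varepsilon$ gives
$t-s<(L_{k+1}-b)/\ltot\leq a_k$. Thus $E_f$ occurs for the flow $f$ of an
earliest packet of the window. Proposition~\ref{prop:key} and the union bound
over $f$ finish the proof. \qed
\end{proof}

\noindent\textbf{Remark.} This is the bound in item~1
of~\cite[Theorem~4]{tbl}. The conditions $b\geq\ell_1$ and $\varepsilon>0$ are
not stated there, but the bound can fail if either is omitted.

For the first condition, take $n=2$, $(\ell_1,\ell_2)=(9,1)$ and $b=8$. Then
$B\geq9>b$ always, whereas $\varepsilon=0.8$ and $2e^{-2\varepsilon^2}<1$.

For the second, take $\ell_1=\ell_2=b=1$ and $n-2$ further flows with packet
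size $1/(n-2)$, so that $\ltot=3$. Then $\varepsilon\leq\frac1{n-1}-\frac13$,
and $ne^{-2(n-1)\varepsilon^2}\to0$ as $n\to\infty$. Yet $B>1$ whenever
$\phi_1$ and $\phi_2$ are less than $\tau/3$ apart modulo $\tau$, which has
probability $2/3$.

\section{Conclusion}\label{sec:conclusion}

We gave a self-contained proof of the closed-form burstiness bound
of~\cite{tbl} for homogeneous periodic flows with independent, uniform phases.
The DKW inequality, which was the hard ingredient, comes down to three
elementary facts: disjoint subsets of a cube have total volume at most that of
the cube, $1/x$ is convex for $x>0$, and $q(1-q)\leq1/4$. The bound itself is
unchanged, so its numerical evaluation in~\cite{tbl} still applies.

\begin{thebibliography}{10}

\bibitem{dkw}
Dvoretzky, A., Kiefer, J., Wolfowitz, J.: Asymptotic minimax character of the
sample distribution function and of the classical multinomial estimator.
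Ann. Math. Statist. \textbf{27}(3), 642--669 (1956)

\bibitem{hajek}
Hajek, B.: A queue with periodic arrivals and constant service rate. In: Kelly,
F.P. (ed.) Probability, Statistics and Optimisation. Wiley (1994)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. \textbf{58}(301), 13--30 (1963)

\bibitem{leb}
Le~Boudec, J.-Y.: An elementary proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2607.04387 (2026)

\bibitem{nc}
Le~Boudec, J.-Y., Thiran, P.: Network Calculus: A Theory of Deterministic
Queuing Systems for the Internet. LNCS, vol.~2050. Springer (2001)

\bibitem{massart}
Massart, P.: The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
Ann. Probab. \textbf{18}(3), 1269--1283 (1990)

\bibitem{nrsv}
Norros, I., Roberts, J.W., Simonian, A., Virtamo, J.T.: The superposition of
variable bit rate sources in an ATM multiplexer. IEEE J. Sel. Areas Commun.
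\textbf{9}(3), 378--387 (1991)

\bibitem{reeve}
Reeve, H.W.J.: A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality. arXiv:2403.16651 (2024)

\bibitem{rv}
Roberts, J.W., Virtamo, J.T.: The superposition of periodic cell arrival
streams in an ATM multiplexer. IEEE Trans. Commun. \textbf{39}(2), 298--303
(1991)

\bibitem{tbl}
Tabatabaee, S.M., Bouillard, A., Le~Boudec, J.-Y.: Quasi-deterministic
burstiness bound for aggregate of independent, periodic flows.
arXiv:2305.14946 (2023)

\end{thebibliography}

\end{document}
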